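# Density estimation with power mixtures: optimal rates and the choice of the power

Claude

*Autonomous unpublished manuscript*

**Abstract** Stagewise minimization of the $\beta$-power divergence produces estimators of the form $(\sum_j c_j\phi_j^\beta)^{1/\beta}$, where the words $\phi_j$ belong to a dictionary of densities. We study what the power $\beta$ does, both statistically and as a matter of representation. A one-pass estimator is shown to satisfy an oracle inequality with no assumption on the words or on the true density. Its Hellinger rate is minimax over dictionaries, up to constants that do not depend on $\beta$, and the exponent changes at $\beta=1/2$. For Gaussian words in high dimension, the powers are ordered by divisibility: the power $\beta$ can imitate the power $\beta_0$ with polynomially many words if and only if $\beta/\beta_0$ is an integer. Otherwise two words may have to be replaced by exponentially many. Finally, a product density in dimension $d$ is shown to need $\exp\{\Theta(\beta d)\}$ Gaussian words, so a small power can bring an exponential gain.

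**Keywords** Density estimation · Power mixture · $U$-divergence · Oracle inequality · Minimax rate · Gaussian mixture

## 1 Introduction

A common way to estimate a multivariate density is to combine simple densities, called words, taken from a dictionary. The combination may be additive, as in Li and Barron (2000), Rosset and Segal (2002) and Klemelä (2007). It may also be multiplicative, as in Friedman et al. (1984) and Dudík et al. (2007).

Naito and Eguchi (2013) joined the two approaches through the $U$-divergence. For the $\beta$-power divergence, $0<\beta\le1$, their normalized estimator has the form

$$g(x)=\Big\{\sum_j c_j\phi_j(x)^\beta\Big\}^{1/\beta},\qquad c_j\ge0,\qquad \int g=1. \tag{1}$$

We call (1) a *$\beta$-mixture*. Their error bound does not say what is gained by one value of $\beta$ over another. It is stated in a loss that changes with $\beta$, its terms depend on the size of the words, and normalization adds a term that need not vanish. In their discussion they suggest that Gaussian words lose approximation power as $\beta$ decreases, and they point to the danger of over-learning when all Gaussian densities are admitted. The aim of this paper is to determine the role of $\beta$.

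Suppose that $X_1,\dots,X_n$ is a random sample from a density $f$ on $\mathbb R^d$. Our first result is that, for $\beta<1$, the single number $R=\sum_jc_j$ controls the difficulty of estimating (1), whatever the words are. For $R\ge2$ and the least favorable dictionary of $N\ge n^2$ words, the minimax squared Hellinger risk is of order

$$\min\Big\{1,\ \frac1\beta\Big(\frac{R^{1/(1-\beta)}\log N}{n}\Big)^{\min(1/2,\,1-\beta)}\Big\}. \tag{2}$$

This rate is attained by a recursive estimator that has no tuning parameter other than $\beta$ and tolerates arbitrary misspecification.

Our second result concerns the dictionary of all Gaussian densities. If $\beta=k\beta_0$ for an integer $k$, a $\beta_0$-mixture of $J$ words is a $\beta$-mixture of at most $J^k$ words. We show that this is the only way in which one power can efficiently imitate another. If $\beta/\beta_0$ is not an integer, there is a $\beta_0$-mixture of two words whose approximation to a fixed accuracy by $\beta$-mixtures needs $e^{cd}$ words. Hence no fixed power is best, and ordinary Gaussian mixtures subsume the power $\beta_0$ exactly when $1/\beta_0$ is an integer. We also show that lowering $\beta$ from $1$ to $1/d$ can reduce the number of Gaussian words from exponential to polynomial.

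Section 2 introduces the model and the loss. Section 3 gives the algorithm and relates it to earlier methods. The error bound and the matching lower bound are in Sect. 4, and the results for Gaussian words are in Sect. 5. Section 6 discusses what remains open. All proofs are in the Appendices.

## 2 Power mixtures and loss function

Throughout, $0<\beta\le1$, $q=1/\beta$ and $\alpha=\min(1/2,1-\beta)$. The norm of $L_q(\mathbb R^d)$ is $\|\cdot\|_q$, so $\|\phi^\beta\|_q=1$ for every density $\phi$.

### 2.1 Power mixtures

The general estimator of Naito and Eguchi (2013) is a quasi-arithmetic mean $\xi^{-1}(\sum_jp_j\xi(\phi_j))$ with $\sum_jp_j=1$. A change of the unit of measurement multiplies all densities by a constant. The only such means that commute with this operation are the power means and the geometric mean (Hardy et al. 1952, Theorem 84). This is our reason for concentrating on (1), which is also the $\alpha$-integration of Amari (2007).

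A $\beta$-mixture will always come with a representation (1). Let $J$ be the number of positive coefficients and let $R=\sum_jc_j$. Minkowski's inequality, the pointwise bound $\sum_jc_j^q\phi_j\le g$ and Hölder's inequality give

$$\sum_jc_j^q\le1,\qquad 1\le R\le J^{1-\beta}. \tag{3}$$

For $\beta<1$ we call $J_*=R^{1/(1-\beta)}$ the *effective number of words*. It never exceeds $J$. If $g$ is obtained by dividing $(\sum_jp_j\phi_j^\beta)^{1/\beta}$ by its integral $\gamma$, then $R=\gamma^{-\beta}$. The normalizing constant is thus a measure of complexity.

**Example 1** (Disjoint words) If the words have disjoint supports and receive masses $m_j$, then $c_j=m_j^\beta$. In this case $\log J_*$ is the Rényi entropy of order $\beta$ of $(m_j)$.

**Example 2** (Overlapping words) If $\phi_j\ge\delta\phi_0$ for all $j$ and some density $\phi_0$, then $\gamma\ge\delta$. Hence $R\le\delta^{-\beta}$, however many words are used.

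### 2.2 Loss function

We write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, $\mathrm{TV}(f,g)=\frac12\int|f-g|$ and $\mathrm{KL}(f,g)=\int f\log(f/g)$. The analysis uses a truncated Kullback-Leibler divergence. Put

$$\ell(y)=\begin{cases}-q\log y,& y\ge1/8,\\ q(\log8+1-8y),&0\le y<1/8,\end{cases}\qquad K_\beta(f,g)=\int_{f>0}f\,\ell\big((g/f)^\beta\big).$$

The function $\ell$ is convex and decreasing. It satisfies $\ell(y)\le-q\log y$, $\ell(y)<4q$ and $|y\ell'(y)|\le q$. Lemma 1 below compares $K_\beta$ with the usual losses.

## 3 Estimator and algorithm

### 3.1 Form of the estimator

Let $\mathcal D=\{\phi_j\}$ be a finite or countable dictionary of arbitrary densities. Fix weights $\pi_j>0$ with $\sum_j\pi_j\le1$. For a dictionary of $N$ words we take $\pi_j=1/N$.

Each word is used at several scales. For a pair $e=(j,l)$, where $l\ge0$ is an integer and $2^l\le2n^2/\pi_j$, define $\chi_e=2^{-l}\phi_j^\beta$. For a summable nonnegative vector $a=(a_e)$, put

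$$s_a=\sum_ea_e\chi_e .$$

The estimator is a normalized $q$-th power of such a function, so it is a $\beta$-mixture.

### 3.2 Algorithm

Let $\eta=\beta/n$, and read $0/0$ as $0$.

**Step 1** Start from $a=a^0$, where $a^0_{(j,l)}=\pi_j2^{-l-1}$.

**Step 2** For $i=1,\dots,n$, record $s_i=s_a$ and then do the following.

(a) Multiply every $a_e$ by $1+\chi_e(X_i)/s_i(X_i)$.

(b) As long as $\|s_a\|_q>1+\eta$, multiply every $a_e$ by $\exp(-\eta b_e)$, where
$$b_e=\int\chi_es_a^{q-1}\Big/\int s_a^q .$$

**Step 3** Put $\bar s=n^{-1}\sum_{i=1}^ns_i$ and $\hat f=\bar s^{\,q}/\int\bar s^{\,q}$.

By Lemma 2, the update in (b) is made at most $2n(n+1)/\beta$ times in all. For $N$ words, each update needs the $N$ integrals $\int\phi_j^\beta s_a^{q-1}$. These are explicit for Gaussian words when $q$ is an integer. For $\beta=1/2$ they amount to one multiplication by the fixed matrix $(\int\sqrt{\phi_j\phi_k})$.

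### 3.3 Interpretation

The ratio $a_e\chi_e(x)/s_a(x)$ is the share of $e$ at the point $x$. Part (a) adds to $a_e$ its share at the new observation. Part (b) removes, to first order, a multiple of its expected share under the current estimate. The difference between these two shares is $\beta$ times the likelihood score for $\log a_e$.

The algorithm therefore keeps the model generated by the $\beta$-power divergence, but fits it by likelihood. One observation adds at most one unit to $\sum_ea_e$, however large a word may be at that point. This is why no bound on the words is needed.

### 3.4 Related methods

*Mixture aggregation.* For $\beta=1$, the bounds of Li and Barron (2000), Rakhlin et al. (2005) and Dalalyan and Sebbar (2018) involve ratios of densities. Compton et al. (2026) remove such conditions in the well-specified case. Their rates for mixtures grow at least linearly in $N$, as they must over the whole simplex. For other powers, Razafindralambo et al. (2026) study the likelihood of power means of a given ensemble.

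*Recursive estimation.* With $\beta=1$ and one scale, part (a) is, up to normalization, the predictive recursion of Newton (2002) and the Soft-Bayes algorithm of Orseau et al. (2017). From the latter we take the idea of using a relative entropy potential without bounding the gradients. The use of copies with different learning rates follows Koolen and van Erven (2015). The additions here are the constraint in $L_q$ and the analysis in terms of shares.

*Estimators based on tests.* The methods of Birgé (2006) and Baraud et al. (2017) give Hellinger oracle inequalities for very general models, with faster rates for exactly sparse mixtures. Applied to the present problem, they search over exponentially many subsets of words.

## 4 Error bounds

### 4.1 Complexity of a mixture

Let $g$ be a $\beta$-mixture of finitely many words. Define

$$\Omega=\{f>0,\ g^\beta\ge f^\beta/8\},\qquad r_j=\frac{c_j\phi_j^\beta}{g^\beta}\,1_\Omega,\qquad \lambda_j=\frac{\log(2n/\pi_j)}{n}.$$

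Since $r_j\le8c_j(\phi_j/f)^\beta$ on $\Omega$, the shares $r_j$ satisfy

$$\sum_jr_j=1_\Omega,\qquad \|r_j\|_{L_q(f)}\le8c_j . \tag{4}$$

The second relation takes the place of an assumption on the dictionary. The complexity of $g$ is

$$\Gamma(g)=\sum_{j:c_j>0}\ \inf_{w\ge c_j}\Big\{w\lambda_j+\int f\,\frac{r_j^2}{w+r_j}\Big\}. \tag{5}$$

### 4.2 Lemmas

**Lemma 1** *For all densities $f$ and $g$,*
$$H^2(f,g)\le K_\beta(f,g)\le\min\{\mathrm{KL}(f,g),\,13qH^2(f,g)\}.$$

**Lemma 2** *The update in Step 2(b) is made at most $2(n+1)/\eta$ times in all, and $\|s_i\|_q\le1+\eta$ for every $i$. If $a^*\ge0$ has finite support and $\|s_{a^*}\|_q\le1$, then almost surely*
$$\sum_{i=1}^n\Big[\sum_ea_e^*\log\Big(1+\frac{\chi_e(X_i)}{s_i(X_i)}\Big)-1\Big]\le1+\sum_ea_e^*\log\frac{a_e^*}{a_e^0}.$$

**Lemma 3** *Let $r_1,\dots,r_J\ge0$ have sum one, let $w_j>0$, and put $\delta=\sum_jr_j^2/(w_j+r_j)$. For every $t>0$,*
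$$\sum_jw_j\log(1+tr_j/w_j)\ge(1-\delta)(1+\log t).$$

**Lemma 4** *If $\lambda_j\le\lambda$ for every word of $g$, then*
$$\min\{\Gamma(g),1\}\le17\min\{(J\lambda)^{1/2},(J_*\lambda)^\alpha\}.$$
*Here and below, the term containing $J_*$ is omitted when $\beta=1$.*

The last lemma is Maurey's sampling argument (Pisier 1981; Donahue et al. 1997), applied to $g^\beta$.

**Lemma 5** *Let $g$ be a density. Let $Y$ be a random function with $EY=g^\beta$ that takes countably many values, each a positive multiple of the $\beta$-th power of a word. For every $M\ge1$ there is a $\beta$-mixture $g_M$ of at most $M$ words such that*

(i) *$\mathrm{TV}(g,g_M)\le4q^{3/2}QM^{-\alpha}$, if $\|Y\|_q\le Q$ always;*

(ii) *$\mathrm{TV}(g,g_M)\le4q^{3/2}QM^{-1/2}$, if $Y\le Qg^\beta$ always.*

**Remark 1** For a $\beta$-mixture, (i) applies with $Q=R$: take $Y=R\phi_j^\beta$ with probability $c_j/R$. Together with (3), this shows that for fixed $\beta<1$ the number of words needed for approximation in total variation is polynomially related to the convex quantity $R$. There is no such relation for ordinary mixtures, where $R$ is always one.

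### 4.3 Error bound for the estimator

**Theorem 1** *For every density $f$, every dictionary and every $\beta$-mixture $g$ of finitely many words,*

$$E_fK_\beta(f,\hat f)\le4K_\beta(f,g)+\frac{12}{\beta}\,\Gamma(g)+\frac{101}{\beta n}. \tag{6}$$

*In particular, suppose that $\pi_j\ge1/N$ for the words of $g$, and put $\lambda=\log(2nN)/n$. Then, with an absolute constant $C$,*

$$E_fH^2(f,\hat f)\le4\min\Big\{\mathrm{KL}(f,g),\frac{13}{\beta}H^2(f,g)\Big\}+\frac C\beta\min\big\{(J\lambda)^{1/2},(J_*\lambda)^\alpha\big\}. \tag{7}$$

**Remark 2** Neither the dimension nor any norm or ratio of the words appears in (7), and the algorithm does not know $J$ or $R$. The bound holds for the normalized estimator. If $f$ arises from $g$ by contamination of proportion $\varepsilon$ with an arbitrary density, the first term is $O(\varepsilon/\beta)$.

**Remark 3** Let $\mathcal D$ consist of all Gaussian densities with rational parameters, with no lower bound on the variances. Positive combinations of Gaussian functions are dense in the positive cone of $L_q$, so finite $\beta$-mixtures are dense among all densities. Hence (7) gives $E_fH^2(f,\hat f)\to0$ for every $f$. The estimator does not over-learn with this dictionary, although the algorithm then involves infinite sums.

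### 4.4 Lower bound

Let $\mathcal M_\beta(\mathcal D,R)$ be the set of $\beta$-mixtures of words in $\mathcal D$ with $\sum_jc_j\le R$.

**Theorem 2** *There is an absolute constant $n_0$ such that, for $0<\beta<1$, $R\ge2$, $n\ge n_0$ and $n^2\le N\le e^n$, the quantity*
$$\sup_{\#\mathcal D\le N}\ \inf_{\tilde f}\ \sup_{f\in\mathcal M_\beta(\mathcal D,R)}E_fH^2(f,\tilde f)$$
*lies between two positive absolute multiples of (2). The infimum is over all estimators, and the upper bound is attained by $\hat f$.*

**Remark 4** For $\beta=1$ the same construction gives a risk bounded away from zero, since a bound on $R$ is then no restriction. The exponent improves as $\beta$ falls to $1/2$ and stays fixed thereafter. The value $1/2$, used in the simulations of Naito and Eguchi (2013), is thus the largest power for which a bound on $R$ guarantees the rate $\sqrt{\log N/n}$ for every dictionary.

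## 5 Gaussian words in high dimension

Theorem 1 shows that a density can be learned when it has a short representation. We now ask how the length of the representation depends on $\beta$. In this section the dictionary consists of all Gaussian densities on $\mathbb R^d$, with arbitrary means and nonsingular covariance matrices.

### 5.1 Comparison of two powers

Fix $\beta_0\in(0,1]$. Let $\phi_*$ be the standard normal density on $\mathbb R^m$, where $m>2/\beta_0^2$, and put

$$\zeta(x)=\frac{|x|^2-m}{\sqrt{2m}},\qquad f_1(x)=Z_m^{-1}\phi_*(x)\{\cosh\zeta(x)\}^{1/\beta_0}, \tag{8}$$

where $Z_m$ is the normalizing constant. This is a $\beta_0$-mixture of two centered spherical Gaussians, with precisions $1\pm\beta_0^{-1}\sqrt{2/m}$. The product $f=f_1^{\otimes B}$ of $B$ copies is therefore a $\beta_0$-mixture of $2^B$ Gaussians in dimension $d=Bm$.

**Theorem 3** *Let $\beta,\beta_0\in(0,1]$.*

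(a) *If $k=\beta/\beta_0$ is an integer, every $\beta_0$-mixture of $J$ Gaussians is a $\beta$-mixture of at most $\binom{J+k-1}{k}$ Gaussians.*

(b) *Otherwise there are $c>0$ and $m_0$, depending only on $\beta$ and $\beta_0$, with the following property. For $m\ge m_0$, $B\ge1$ and every $\beta$-mixture $g$ of $J$ Gaussians on $\mathbb R^{Bm}$,*
$$\mathrm{TV}(f_1^{\otimes B},g)\ge1-e^{-cB}-Je^{-cm}. \tag{9}$$

**Remark 5** With $B=1$, two words of power $\beta_0$ cannot be matched to a certain fixed accuracy by fewer than $e^{c'd}$ words of power $\beta$. With $B=\lfloor\log_2m\rfloor$, the target has at most $d$ words, and every $\beta$-mixture of at most $\exp(c'd/\log d)$ words is asymptotically singular to it.

For instance, the powers $1$ and $2/3$ are exponentially separated in both directions. The power $1/2$ is imitated by ordinary mixtures at quadratic cost, but it cannot efficiently imitate an ordinary mixture of two Gaussians.

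**Remark 6** The bound (9) does not depend on how $g$ is fitted. Consider any estimator that returns a $\beta$-mixture with a number of Gaussian words polynomial in $n$. Examples are a stagewise estimator run for polynomially many steps and, for $\beta=1$, a weighted Gaussian kernel estimator with a separate bandwidth matrix at each point. In case (b), such an estimator needs a sample of size exponential in the dimension to estimate (8) to a small fixed accuracy.

**Remark 7** The arithmetic condition comes from the classical fact that $\cosh^\nu$ is a Laplace transform only for integer $\nu$ (see Jørgensen 1987). The proof shows that a mixture of subexponentially many Gaussians must respect a form of this restriction in the radial direction.

Radial targets and Fourier arguments were used by Eldan and Shamir (2016) to separate neural networks of different depths. Montúfar and Morton (2015) separate mixtures from products of mixtures, and Loconte et al. (2024) separate them from squared mixtures with signed weights. Theorem 3 uses only positive weights, allows approximation in total variation, and classifies all pairs of powers.

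### 5.2 Small powers

A *bump* is a function $\psi(x)=\exp(-|Ax-b|^2)$, where the matrix $A$ may have any rank. Consider a density

$$f=Z^{-1}\phi_0\exp\Big(\sum_i\theta_i\psi_i\Big),\qquad\theta_i\ge0,\qquad\Lambda=\sum_i\theta_i<\infty, \tag{10}$$

where $\phi_0$ is Gaussian and the $\psi_i$ are countably many bumps. Bumps that depend on a few coordinates give Markov random fields. Bumps of rank one give projection pursuit models.

**Theorem 4** *Let $0<\beta\le1$ and $0<\varepsilon<1$.*

(a) *The density (10) is a countable $\beta$-mixture of Gaussians with $R\le e^{\beta\Lambda}$. It is within $\varepsilon$ in total variation of a $\beta$-mixture of $\lceil16e^{2\beta\Lambda}/(\beta^3\varepsilon^2)\rceil$ Gaussians.*

(b) *For every non-Gaussian density $p$ on $\mathbb R$ there is $\rho<1$, depending only on $p$, such that any $\beta$-mixture of Gaussians within $\varepsilon$ of $p^{\otimes d}$ in total variation has at least $\{(1-\varepsilon)\rho^{-d}\}^{2\beta}$ words.*

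**Example 3** Let $p(x)\propto\exp(-x^2/2+e^{-x^2})$. Both parts apply to $p^{\otimes d}$, with $\Lambda=d$. For fixed $\varepsilon$, the least number of words is $\exp\{\Theta(\beta d)\}$, uniformly for $(\log d)/d\le\beta\le1$. At $\beta=1/d$ it is $O(d^3)$. The example also shows that the exponent $k$ in the cost $J^k$ of Theorem 3(a) has the right order.

**Remark 8** For fixed Gaussian words and weights, a $\beta$-mixture tends to a single Gaussian as $\beta\to0$. This led Naito and Eguchi (2013) to advise against exponential families when $\beta$ is small. The limit, however, is not uniform over the dictionary, and the words in Theorem 4(a) have precision of order $1/\beta$ in some directions. The gain comes precisely from the fact that Gaussian functions are closed under multiplication.

## 6 Discussion

The power $\beta$ selects a model, and these models differ exponentially in high dimension. Since no fixed power dominates the others, it is natural to run the algorithm for several values. Selecting among $G$ of the resulting estimators by robust tests on a second sample of size $n$ costs a constant factor and an additional $O(\log G/n)$ in squared Hellinger risk (Birgé 2006).

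Three questions remain. The algorithm uses polynomially many integrals, but these may be expensive when $\beta$ is small and $d$ is large. The factor $1/\beta$ is necessary in the stochastic term of (7), but we do not know whether a comparably simple algorithm can remove it from the Hellinger approximation term. Finally, Theorem 3 compares fixed powers. It leaves open whether a power that tends to zero fast enough with $d$ can imitate all the others.

## Appendix A: Proofs of lemmas

We write $\bar\ell(y)=\ell(y)+y^q-1$. Since $q\log8-1\ge q$,

$$\bar\ell(y)\ge q+q(1-8y)\qquad(0\le y<1/8). \tag{11}$$

*Proof of Lemma 1* We have
$$K_\beta(f,g)=\int_{f>0}f\,\bar\ell\big((g/f)^\beta\big)+\int_{f=0}g .$$
It is therefore enough to compare $\bar\ell(y)$ with $(\sqrt t-1)^2$, where $t=y^q$.

For $y\ge1/8$ we have $\bar\ell(y)=t-1-\log t\ge(\sqrt t-1)^2$. For $y<1/8$ the same lower bound follows from (11).

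If $t\ge1/4$, then
$$\bar\ell(y)\le t-1+2(t^{-1/2}-1)=(\sqrt t-1)^2(1+2t^{-1/2})\le5(\sqrt t-1)^2 .$$
If $t<1/4$, then $\bar\ell(y)\le q(1+\log8)\le13q(\sqrt t-1)^2$. The bound by $\mathrm{KL}$ follows from $\ell(y)\le-q\log y$. □

*Proof of Lemma 2* In part (b), put $S=\|s_a\|_q>1+\eta$. By the definition of $b_e$ and Hölder's inequality,
$$\sum_ea_eb_e=1,\qquad0\le b_e\le1/S,\qquad\sum_ea_e^*b_e\le1/S .$$
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, one update changes $\sum_ea_e$ by at most $-\eta+\eta^2/(2S)\le-\eta/2$. This sum starts at no more than one, and each use of (a) increases it by at most one. The bound on the number of updates follows. The bound on $\|s_i\|_q$ follows from $\|s_1\|_q\le1$ and the stopping rule.

Now consider the potential
$$\Psi(a)=\sum_e\{a_e^*\log(a_e^*/a_e)-a_e^*+a_e\}\ge0 .$$
An update in (b) changes $\Psi$ by at most $\eta/S-\eta+\eta^2/(2S)\le0$. Part (a) changes it by at most
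$$1-\sum_ea_e^*\log\{1+\chi_e(X_i)/s_i(X_i)\}.$$
Sum over $i$ and use $\Psi(a^0)\le1+\sum_ea_e^*\log(a_e^*/a_e^0)$. □

*Proof of Lemma 3* The left side is convex in $\log t$. Its derivative with respect to $\log t$ at $t=1$ is $\sum_jw_jr_j/(w_j+r_j)=1-\delta$. Its value at $t=1$ is at least the same number, because $\log(1+x)\ge x/(1+x)$. The assertion is the tangent inequality. □

*Proof of Lemma 4* In this proof norms are taken with respect to $f(x)\,dx$. The choice $w=c_j+\|r_j\|_2/\sqrt\lambda$ in (5) gives

$$\Gamma(g)\le R\lambda+2\sqrt\lambda\sum_j\|r_j\|_2 . \tag{12}$$

Since $\sum_jr_j^2\le1$, the last sum is at most $\sqrt J$. As $R\le J$, we get $\Gamma(g)\le3\sqrt{J\lambda}$ whenever $J\lambda\le1$.

For the other bound we may assume $J_*\lambda\le1$. Suppose first that $\beta\le1/2$, and put $\theta=1/\{2(1-\beta)\}\le1$. Interpolation between $L_1$ and $L_q$, Hölder's inequality and (4) give
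$$\sum_j\|r_j\|_2\le\sum_j\|r_j\|_1^{1-\theta}\|r_j\|_q^\theta\le(8R)^\theta\le8\sqrt{J_*}.$$
As $R\le J_*$, (12) yields $\Gamma(g)\le17\sqrt{J_*\lambda}$.

If $1/2<\beta<1$, use $r^2/(w+r)\le\min(r,r^2/w)\le r^qw^{1-q}$ with $w=8c_j\lambda^{-\beta}\ge c_j$. By (4), the $j$-th term of (5) is at most $16c_j\lambda^{1-\beta}$. Hence $\Gamma(g)\le16(J_*\lambda)^{1-\beta}$. □

*Proof of Lemma 5* Let $S$ be the average of $M$ independent copies $Y_i$ of $Y$. Symmetrization and Khinchine's inequality, applied at each point, give
$$E\|S-g^\beta\|_q^q\le\Big(\frac{2\sqrt q}{M}\Big)^qE\int\Big(\sum_iY_i^2\Big)^{q/2}.$$
The integrand is at most $M^{\max(q/2,1)-1}\sum_iY_i^q$. In case (ii) it is also at most $M^{q/2}Q^qg$. So some realization satisfies $\|S-g^\beta\|_q\le2\sqrt q\,QM^{-\alpha}$ in case (i), and the same with $M^{-1/2}$ in case (ii).

Put $v=S/\|S\|_q$ and $g_M=v^q$. Then $\|v-g^\beta\|_q\le2\|S-g^\beta\|_q$. The inequality $|x^q-y^q|\le q|x-y|(x^{q-1}+y^{q-1})$ and Hölder's inequality give $\mathrm{TV}(g,g_M)\le q\|v-g^\beta\|_q$. □

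## Appendix B: Proofs of theorems

*Proof of Theorem 1* For each word of $g$, fix $w_j\ge c_j$. Let $\Gamma_w$ be the corresponding value of the sum in (5). It suffices to prove (6) with $\Gamma_w$ in place of $\Gamma(g)$. We may assume $w_j\le n$ for all $j$. Otherwise $12q\Gamma_w\ge12q\log2>4q$, and the bound is trivial.

We first choose a comparison vector. If $c_j\ge\pi_j/n$, let $l_j\ge0$ be the least integer with $2^{l_j}c_j\ge w_j$. If $c_j<\pi_j/n$, let $l_j=0$. In both cases $2^{l_j}\le2n^2/\pi_j$, and $a_j^*=2^{l_j}c_j\le2w_j\le2n$.

Let $a^*$ have the entry $a_j^*$ at $(j,l_j)$ and zeros elsewhere. Then $s_{a^*}=g^\beta$, and

$$\sum_ea_e^*\log\frac{a_e^*}{a_e^0}\le\sum_ja_j^*\log\frac{8n^3}{\pi_j^2}\le6n\sum_jw_j\lambda_j . \tag{13}$$

Put $\delta=\sum_jr_j^2/(a_j^*+r_j)$. When $c_j\ge\pi_j/n$ we have $a_j^*\ge w_j$. For the other words, (4) gives $\int fr_j\le8\pi_j/n$. Therefore

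$$\int f\delta\le\sum_j\int f\frac{r_j^2}{w_j+r_j}+\frac8n . \tag{14}$$

On $\{f>0\}$ define
$$y=(g/f)^\beta,\qquad y_i=s_i/f^\beta,\qquad\tilde y_i=\max(y_i,1/8),\qquad G_i=\sum_ea_e^*\log(1+\chi_e/s_i).$$
We claim that, pointwise,

$$q(G_i-1)\ge-q\log\tilde y_i-\ell(y)-\bar\ell(y)-6q\delta . \tag{15}$$

Suppose that $y<1/8$. The left side of (15) is at least $-q$. The right side is at most $-q$, because $-q\log\tilde y_i\le q\log8\le\ell(y)$ and $\bar\ell(y)\ge q$ by (11).

Suppose that $y\ge1/8$. Then $s_i>0$, the shares sum to one, and $\chi_{(j,l_j)}/s_i=(r_j/a_j^*)(y/y_i)$. Put $t=\min(y,8)/\tilde y_i$, so that $t\le y/y_i$ and $t\le64$. Monotonicity and Lemma 3 give
$$G_i\ge(1-\delta)(1+\log t)\ge1+\log t-6\delta .$$
Moreover,
$$q\log t=-q\log\tilde y_i-\ell(y)-q\log_+(y/8).$$
Finally, $q\log_+(y/8)\le\bar\ell(y)$. Indeed, $\bar\ell\ge0$, and for $y\ge8$ the number $z=q\log y$ exceeds $2$, so that $e^z-1-z\ge z$. This proves (15).

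By (11) and the nonnegativity of $\bar\ell$,
$$-q\log\tilde y_i=\ell(y_i)-q(1-8y_i)_+\ge\ell(y_i)-\tfrac12\bar\ell(y_i)=\tfrac12\ell(y_i)-\tfrac12(y_i^q-1).$$
We have $\int fy_i^q\le(1+\eta)^q\le1+2/n$ and $\int f\bar\ell(y)\le\int f\ell(y)=K_\beta(f,g)$. Integrating (15) against $f$ therefore gives

$$\int f\ell(y_i)\le2q\int f(G_i-1)+4K_\beta(f,g)+12q\int f\delta+\frac2n . \tag{16}$$

The nonnegative function $G_i$ depends only on $X_1,\dots,X_{i-1}$, so $E\int fG_i=EG_i(X_i)$. Average (16) over $i$, take expectations, and apply Lemma 2, (13) and (14). This yields
$$\frac1n\sum_iE\int f\ell(y_i)\le4K_\beta(f,g)+12q\Gamma_w+\frac{98q+2}{n}.$$

It remains to pass to $\hat f$. Since $\|\bar s\|_q\le1+\eta$, we have $\hat f^\beta\ge\bar s/(1+\eta)$. The monotonicity and convexity of $\ell$, together with $|y\ell'(y)|\le q$, give
$$K_\beta(f,\hat f)\le\frac1n\sum_i\int f\ell(y_i)+q\log(1+\eta).$$
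The last term is at most $1/n$, and (6) follows. Since $K_\beta<4q$, we may replace $\Gamma(g)$ in (6) by $\min\{\Gamma(g),1\}$. Lemmas 1 and 4 then give (7). □

*Proof of Theorem 2* The upper bound follows from (7) with $g=f$, since $\log(2nN)\le2\log N$ and $H^2\le2$.

For the lower bound, put $n_0=2^{40}$, $\lambda=(\log N)/n\le1$ and $A=\lfloor N^{1/4}\rfloor\ge N^{1/5}$. A Hamming ball of radius $D/2$ in $\{1,\dots,A\}^D$ has at most $2^DA^{D/2}$ points. Hence there is a set $\mathcal Z\subset\{1,\dots,A\}^D$ whose elements differ pairwise in more than $D/2$ places, with
$$\log\#\mathcal Z\ge\tfrac14D\log A\ge\tfrac1{20}D\log N .$$

Suppose that densities $f_z$, $z\in\mathcal Z$, and a reference density $f_0$ satisfy

$$\mathrm{KL}(f_z,f_0)\le D\lambda/80,\qquad H^2(f_z,f_{z'})\ge h\quad(z\ne z'). \tag{17}$$

Then $n\,\mathrm{KL}(f_z,f_0)+\log2\le\frac12\log\#\mathcal Z$. By Fano's inequality (see Tsybakov 2009), every estimator has maximal risk at least $h/8$.

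We construct such families on finite probability spaces, with $f_0=1$. They transfer to $\mathbb R^d$ on replacing the atoms by disjoint cubes of the same volumes. In both constructions $D\le80n$, and the number of words is at most $DA+1\le N$.

*The case $\beta>1/2$.* Put $p=\lambda/80$ and $D=\lfloor\min\{(R-1)p^{-\beta},1/p\}\rfloor\ge1$. Take $D$ blocks of mass $p$, each a uniformly weighted copy of $\{-1,1\}^A$. Put any remaining mass on one atom. Let $f_z(x)=1+x_{z_k}$ on block $k$, and let $f_z=1$ on the atom.

The words are the normalized restrictions of these functions to the blocks and to the atom. Those used by one $f_z$ have disjoint supports, so $\sum_jc_j\le Dp^\beta+1\le R$. We have $\mathrm{KL}(f_z,f_0)=Dp\log2$. Each block on which $z$ and $z'$ differ contributes $p$ to $H^2$. Thus (17) holds with
$$h=\tfrac12Dp\ge\tfrac14\min\{(R-1)p^{1-\beta},1\},$$
which is at least an absolute multiple of (2).

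*The case $\beta\le1/2$.* Define
$$L_0=\lfloor(R/2)^{1/(1-\beta)}\rfloor\ge\tfrac18R^{1/(1-\beta)},\qquad\Delta=\min\{1,q\sqrt{L_0\lambda}\},$$
$$L=\min\{L_0,\lceil1/\lambda\rceil\},\qquad M=\lceil\Delta/(L\lambda)\rceil,\qquad D=LM,$$
$$\sigma^2=\Delta/160,\qquad\theta=\sigma\sqrt M/q .$$
Then $\Delta/\lambda\le D\le3/\lambda\le3n$. Also $\Delta^2\le q^2L\lambda$, which implies $\theta\le1$.

Let $(k,x)$ be uniform on $\{1,\dots,L\}\times\{-1,1\}^{M\times A}$, and write $E_0$ for its expectation. For $z=(z_{kl})$ put
$$S_z(k,x)=\sum_{l=1}^Mx_{l,z_{kl}},\qquad f_z=Z^{-1}(1+\theta S_z/M)^q .$$
Given $k$, the variable $S_z$ is a sum of $M$ independent signs. So $Z$ does not depend on $z$. Jensen's inequality and $1+v\le e^v$ give
$$1\le Z\le e^{\sigma^2/2},\qquad E_0f_z^2\le e^{2\sigma^2}.$$
Hence $\mathrm{KL}(f_z,f_0)\le\log E_0f_z^2\le2\sigma^2\le D\lambda/80$.

The words are the densities proportional to $1\{k=k'\}(1+\theta x_{l,a})^q$. The function $1\{k=k'\}(1+\theta x_{l,a})$ has $L_q$ norm at most $2L^{-\beta}$, and $f_z^\beta$ is $Z^{-\beta}/M$ times a sum of $LM$ such functions. Therefore $\sum_jc_j\le2L^{1-\beta}\le R$.

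Since $q\ge2$, we have $(1+v)^q-(1-v)^q\ge2qv$ on $[0,1]$. The symmetry of $S_z$ then gives $E_0(f_zS_z)\ge q\theta/Z$. Under $f_z$ the index $k$ remains uniform. Given $k$, each coordinate selected by $z$ has mean at least $q\theta/(ZM)$, and all other coordinates have mean zero. So for $T=S_z-S_{z'}$ with distinct $z,z'\in\mathcal Z$,
$$E_0\{T(f_z-f_{z'})\}\ge q\theta/Z=\sigma\sqrt M/Z .$$

Given $k$, the variable $T$ is a sum of at most $2M$ independent signs under $E_0$. Hence
$$E_0(f_zT^2)\le(E_0f_z^2\cdot E_0T^4)^{1/2}\le2\sqrt3\,Me^{\sigma^2},$$
and the same holds for $z'$. The Cauchy-Schwarz inequality now gives
$$\sigma^2M/Z^2\le2H^2(f_z,f_{z'})\,E_0\{(f_z+f_{z'})T^2\}\le8\sqrt3\,Me^{\sigma^2}H^2(f_z,f_{z'}).$$
Thus (17) holds with $h=\sigma^2/15$, which is at least an absolute multiple of (2). □

*Proof of Theorem 3* For (a), expand $(\sum_jc_j\phi_j^{\beta_0})^k$. Each product of $k$ factors $\phi_j^{\beta_0}$ is a positive multiple of the $\beta$-th power of a Gaussian density.

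For (b), let $\nu=\beta/\beta_0$. Write $f=f_1^{\otimes B}$ and $F=f_1/\phi_*$, and let $E_*$ denote expectation under $\phi_*$. Constants depend only on $\beta$ and $\beta_0$, and $m$ is taken sufficiently large.

*Choice of a frequency.* Let $\kappa$ be the characteristic function of the density on $\mathbb R$ proportional to $\cosh^\nu(z)e^{-z^2/2}$. It is real, by symmetry.

Suppose that $|\kappa(t)|\le e^{-t^2/64}$ for all $t$. By Fourier inversion, $\cosh^\nu$ would extend to an entire function $\Phi$. It would satisfy $\Phi'\cosh=\nu\Phi\sinh$ on $\mathbb C$, so $\Phi'/\Phi$ would have residue $\nu$ at $i\pi/2$. This is impossible, because the residue is the order of a zero and $\nu$ is not an integer.

We can therefore fix $t$, $\tau$ and a sign $\varsigma$ such that
$$e^{-t^2/64}<\tau<\varsigma\kappa(t).$$
Define, on $\mathbb R^m$,
$$v=\varsigma\cos(t\zeta)-\tau,\qquad w=vF^{\beta-1}.$$

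*Behavior under the target.* For every fixed real $u$,
$$E_*e^{u\zeta}=e^{-u\sqrt{m/2}}\big(1-u\sqrt{2/m}\big)^{-m/2}\to e^{u^2/2}.$$
Hence expectations of continuous functions of $\zeta$ with at most exponential growth converge to their standard normal values. It follows that $Z_m$ converges and that $E_*F^3$ is bounded. It also follows that
$$\int f_1w=Z_m^{-\beta}E_*(v\cosh^\nu\zeta)$$
has a positive limit, since $\varsigma\kappa(t)>\tau$.

Since $F\ge1/Z_m$, the function $w$ is bounded uniformly in $m$. Now use $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$. There are constants $\epsilon>0$ and $\rho<1$ such that

$$|\epsilon w|\le1/2,\qquad\int f_1(1+\epsilon w)^{-1}\le\rho . \tag{18}$$

Write $x=(x_1,\dots,x_B)$ with $x_b\in\mathbb R^m$, and put $W(x)=\prod_b\{1+\epsilon w(x_b)\}$.

*Wide words.* For a Gaussian density $\phi$ on $\mathbb R^{Bm}$, let $P_b$ be the $b$-th diagonal block of its precision matrix. Call $\phi$ *wide* if every $P_b$ has at least $m/2$ eigenvalues not exceeding $4$. Call it *narrow* otherwise.

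Let $\phi$ be wide, and fix all blocks except $x_b$. As a function of $x_b$, the product $\phi(x)^\beta\phi_*(x_b)^{1-\beta}$ is proportional to the density of a Gaussian vector $Y$ with precision $\beta P_b+(1-\beta)I$. At least $m/2$ eigenvalues of the covariance of $Y$ are at least $1/4$.

A normal variable $V$ with variance $\sigma^2$ and any mean satisfies $|Ee^{iuV^2}|\le(1+4u^2\sigma^4)^{-1/4}$. Diagonalizing the covariance of $Y$ gives
$$|Ee^{it\zeta(Y)}|\le\Big(1+\frac{t^2}{8m}\Big)^{-m/8}\le\tau$$
for large $m$, since the middle term tends to $e^{-t^2/64}$. Thus $Ev(Y)\le0$. As $f_1^{1-\beta}w=\phi_*^{1-\beta}v$, we obtain
$$\int\phi(x)^\beta f_1(x_b)^{1-\beta}w(x_b)\,dx_b\le0$$
for all values of the other blocks. The factors of $W$ are positive and bounded, so they can be removed one at a time. This gives

$$\int\phi^\beta f^{1-\beta}W\le\int\phi^\beta f^{1-\beta}\qquad\text{for every wide }\phi . \tag{19}$$

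*Narrow words.* Let $\phi$ be narrow, and choose $b$ such that more than $m/2$ of the eigenvalues $p_1,\dots,p_m$ of $P_b$ exceed $4$. The conditional density $\phi'$ of $x_b$ given the other blocks is Gaussian with precision $P_b$. Put $a=3\beta/4<1$. Whatever the mean of $\phi'$,
$$\int(\phi')^a\phi_*^{1-a}\le\prod_{i=1}^m\Big(\frac{p_i^a}{ap_i+1-a}\Big)^{1/2}\le e^{-c_1m}.$$
Here each factor is at most one, and it is bounded away from one when $p_i>4$. Hölder's inequality with exponents $3/2$ and $3$ gives
$$\int(\phi')^{\beta/2}f_1^{1-\beta/2}\le e^{-2c_1m/3}\big(E_*F^{3-3\beta/2}\big)^{1/3}\le e^{-c_2m}.$$
Integration over the remaining blocks contributes a factor of at most one, again by Hölder's inequality. Hence

$$\int\phi^{\beta/2}f^{1-\beta/2}\le e^{-c_2m}\qquad\text{for every narrow }\phi . \tag{20}$$

*Conclusion.* Let $G\le g^\beta$ be the sum of $c_j\phi_j^\beta$ over the wide words of $g$. By (19),
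$$\int Gf^{1-\beta}W\le\int g^\beta f^{1-\beta}\le1 .$$
The Cauchy-Schwarz inequality and (18) then give
$$\int G^{1/2}f^{1-\beta/2}\le\Big(\int f/W\Big)^{1/2}\le\rho^{B/2}.$$
The square root is subadditive, and $c_j\le1$ by (3). Using (20), we conclude that
$$1-\mathrm{TV}(f,g)=\int\min(f,g)\le\int g^{\beta/2}f^{1-\beta/2}\le\rho^{B/2}+Je^{-c_2m}.$$
This is (9). □

*Proof of Theorem 4* For (a), let $N_i$ be independent Poisson variables with means $\beta\theta_i$. Almost surely only finitely many are nonzero. Put
$$Y=Z^{-\beta}e^{\beta\Lambda}\phi_0^\beta\prod_i\psi_i^{N_i}.$$
Each value of $Y$ is a positive multiple of the $\beta$-th power of a Gaussian density. Since $E\psi_i^{N_i}=\exp\{\beta\theta_i(\psi_i-1)\}$, we have $EY=f^\beta$.

From $0<\psi_i\le1$ we get $Y\le e^{\beta\Lambda}f^\beta$. Hence $R=E\|Y\|_q\le e^{\beta\Lambda}$, and Lemma 5(ii) gives the number of words.

For (b), let $\rho$ be the supremum of $\int\sqrt{p\phi}$ over univariate Gaussian densities $\phi$. This integral is continuous in the mean and the log-variance, and it is always less than one. It tends to zero when these parameters leave compact sets, because $\sqrt\phi$ then tends weakly to zero in $L_2$. Thus $\rho<1$.

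A Gaussian density $\phi$ on $\mathbb R^d$ is a product of univariate Gaussian conditional densities. Integrating out $x_d,\dots,x_1$ in turn gives $\int\sqrt{p^{\otimes d}\phi}\le\rho^d$.

If $g$ has $J$ words, then $g\le J^{q-1}\sum_jc_j^q\phi_j$. Also $\sum_jc_j^{q/2}\le\sqrt J$ by (3). Therefore
$$1-\varepsilon\le\int\min(p^{\otimes d},g)\le\int\sqrt{p^{\otimes d}g}\le J^{q/2}\rho^d,$$
which is the assertion. □

## References

- Amari, S. (2007). Integration of stochastic models by minimizing $\alpha$-divergence. *Neural Computation*, 19, 2780–2796.
- Baraud, Y., Birgé, L., & Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. *Inventiones Mathematicae*, 207, 425–517.
- Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42, 273–325.
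- Compton, S., Lugosi, G., Mourtada, J., Qian, J., & Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.
- Dalalyan, A. S., & Sebbar, M. (2018). Optimal Kullback-Leibler aggregation in mixture density estimation by maximum likelihood. *Mathematical Statistics and Learning*, 1, 1–35.
- Donahue, M. J., Gurvits, L., Darken, C., & Sontag, E. (1997). Rates of convex approximation in non-Hilbert spaces. *Constructive Approximation*, 13, 187–220.
- Dudík, M., Phillips, S. J., & Schapire, R. E. (2007). Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *Journal of Machine Learning Research*, 8, 1217–1260.
- Eldan, R., & Shamir, O. (2016). The power of depth for feedforward neural networks. In *Proceedings of the 29th conference on learning theory*.
- Friedman, J. H., Stuetzle, W., & Schroeder, A. (1984). Projection pursuit density estimation. *Journal of the American Statistical Association*, 79, 599–608.
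- Hardy, G. H., Littlewood, J. E., & Pólya, G. (1952). *Inequalities* (2nd ed.). Cambridge: Cambridge University Press.
- Jørgensen, B. (1987). Exponential dispersion models. *Journal of the Royal Statistical Society, Series B*, 49, 127–162.
- Klemelä, J. (2007). Density estimation with stagewise optimization of the empirical risk. *Machine Learning*, 67, 169–195.
- Koolen, W. M., & van Erven, T. (2015). Second-order quantile methods for experts and combinatorial games. In *Proceedings of the 28th conference on learning theory*.
- Li, J. Q., & Barron, A. R. (2000). Mixture density estimation. In *Advances in neural information processing systems 12*.
- Loconte, L., Sladek, A. M., Mengel, S., Trapp, M., Solin, A., Gillis, N., & Vergari, A. (2024). Subtractive mixture models via squaring: representation and learning. In *International conference on learning representations*.
- Montúfar, G. F., & Morton, J. (2015). When does a mixture of products contain a product of mixtures? *SIAM Journal on Discrete Mathematics*, 29, 321–347.
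- Naito, K., & Eguchi, S. (2013). Density estimation with minimization of $U$-divergence. *Machine Learning*, 90, 29–57.
- Newton, M. A. (2002). On a nonparametric recursive estimator of the mixing distribution. *Sankhyā, Series A*, 64, 306–322.
- Orseau, L., Lattimore, T., & Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. In *Proceedings of the 28th international conference on algorithmic learning theory*.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'analyse fonctionnelle 1980–1981*. Palaiseau: École Polytechnique.
- Rakhlin, A., Panchenko, D., & Mukherjee, S. (2005). Risk bounds for mixture density estimation. *ESAIM: Probability and Statistics*, 9, 220–229.
- Razafindralambo, R., Sun, R., Precioso, F., Garreau, D., & Mattei, P.-A. (2026). Beyond mixtures and products for ensemble aggregation: a likelihood perspective on generalized means. arXiv:2603.04204.
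- Rosset, S., & Segal, E. (2002). Boosting density estimation. In *Advances in neural information processing systems 15*.
- Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.
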